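# The Capacity of Online Multi-Message Private Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-message private computation (MM-PC), $N\ge2$ non-colluding servers store the same $K$ independent files. A user retrieves $P$ linearly independent messages from a list of $M$ linear combinations of the files, which includes the files themselves, and hides its choice from each server. The joint scheme of Gholami *et al.* needs all $P$ demands at the outset. We ask what is possible when the demands arrive one at a time and each must be served before the next is known. When the number $P$ is known in advance, we show that the capacity is
$$\frac{1-\frac1N}{1-\frac1N\left(\frac{P}{P+N-1}\right)^{K-P}}$$
for all $P\le K\le M$, over every finite field and for every such list. The converse covers nonlinear schemes. We also determine the download of the best repetition strategy, which does not know $P$ and minimizes the cost of each request in turn. Although it has less information, our capacity-achieving scheme has a higher rate than that of Gholami *et al.* whenever $2\le P<K$ and $M\ge P+2$. It reduces their multiplicative gap for the original, offline problem from $2$ to $8/7$.

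## I. Introduction

Private information retrieval (PIR) [1] lets a user fetch one of $K$ files from $N$ replicated servers while hiding its index from each of them. Sun and Jafar [2] proved that the best ratio of desired to downloaded symbols is $(1-1/N)/(1-1/N^K)$.

In **private computation (PC)** [3], [4], the demand is one of $M$ linear combinations of the files. The capacity is the same as for PIR, so the additional messages cost nothing [3]. In **multi-message PIR (MM-PIR)**, the demand consists of $P$ files. Banawan and Ulukus [5] found the capacity when $P\ge K/2$ or $P$ divides $K$, and showed that joint retrieval is cheaper than $P$ separate retrievals.

Gholami, Wan, Jahani-Nezhad, Sun, Ji and Caire [6] combined the two problems into **MM-PC**. One of their baselines repeats the PC scheme $P$ times and saves a few symbols that are already known. Their main scheme treats the demands jointly, and its index and sign assignments depend on the entire demand set. They determine the capacity within a factor of $2$, and they expect that $M$ should not affect the rate once $K$ is fixed.

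Repetition has an advantage that this comparison does not measure: it needs only the current demand. This matters whenever the result of one computation determines the next. We therefore ask: *how much of the gain of joint computation requires knowing the demands in advance?* We call the resulting problem **online MM-PC**. Its capacity is the limit of all refinements of the repetition baseline.

The closest earlier model is the online PIR of Kazemi *et al.* [7]. It has one server, independent messages and initial side information, and it protects each demand individually. That work studies scalar linear schemes, and we borrow its notion of optimizing each request subject to optimality of the earlier ones. Other sequential models address different questions. Multiround PIR [8] spends several rounds on one demand. Private sequential function computation [9] hides the order of a composition. Intermittent PIR [10] concerns correlated requests for time-varying messages. In [11], the user prefetches uncoded symbols from the servers for a single later retrieval. To our knowledge, the multi-server online capacity has not been determined before, even for $M=K$.

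*Contributions.* We find the online capacity for all parameters (Theorem 1). It depends neither on $M$ nor on the coefficients, so the behavior expected in [6] holds exactly in the online model. More generally, we find the optimal downloads when they are minimized successively at any prescribed checkpoints (Theorem 2). We also improve the rate and the gap of [6] for the offline problem (Corollary 2).

The scheme downloads a reserve of coded side information at the start and spends an equal share of it on each request. Its building block is the signed stage of [3], [6], [12], written as the Koszul differential. We also use secret invertible matrices as in [13], and code away redundant queries as in [3], [6]. The new ingredients are an index assignment that can be extended one demand at a time, a lattice-path bound on the redundancy among several reserves, and a converse that tracks the interference across requests. The last of these extends the induction over files in [2], [8].

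**Notation.** We write $[a]=\{1,\dots,a\}$. Entropies are in $q$-ary units. The $i$th exterior power of a vector space $V$ is $\Lambda^iV$.

## II. Problem Setting

Each of $N\ge 2$ servers stores files $W_1,\dots,W_K$, which are independent and uniform on $\mathbb F_q^L$. There are $M\ge K$ messages
$$W_m=v_m(1)W_1+\dots+v_m(K)W_K,\qquad v_m\in\mathbb F_q^K,$$
the first $K$ of which are the files. Let $1\le P\le K$. A demand sequence $\theta=(\theta_1,\dots,\theta_P)\in[M]^P$ is *admissible* if $v_{\theta_1},\dots,v_{\theta_P}$ are linearly independent.

The user has private randomness $\Omega$, independent of the files. Communication takes place in $P$ *phases*. In phase $p$ the user learns $\theta_p$ and sends a query $Q_{n,p}$ to each server $n$. This query is a function of $\theta_1,\dots,\theta_p$, of $\Omega$, and of the answers from earlier phases. The server returns a string $A_{n,p}$ over $\mathbb F_q$. This string is a function of the files and of $Q_{n,\le p}=(Q_{n,1},\dots,Q_{n,p})$, and its length is determined by $Q_{n,\le p}$. Let $A_{\le p}$ denote the answers of all servers in the first $p$ phases.

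There are two requirements.

- **Decodability.** For every admissible $\theta$ and every $p\in[P]$,
$$H(W_{\theta_p}\mid A_{\le p},\Omega)=o(L).\tag{1}$$
- **Privacy.** For every $n$, the distribution of $(Q_{n,\le P},A_{n,\le P},W_1,\dots,W_K)$ is the same for all admissible $\theta$.

Let $D_p$ be the expected number of symbols downloaded in the first $p$ phases. By privacy it does not depend on $\theta$. Every downloaded symbol is counted, including those fetched for later use.

A profile $(d_1,\dots,d_P)$ is *achievable* if some sequence of schemes with $L\to\infty$ has $\limsup D_p/L\le d_p$ for all $p$. The *online capacity* $C_{\rm on}$ is the supremum of $P/d_P$ over achievable profiles. We write $R^\star$ for the capacity of the *offline* problem of [6], in which all demands are known at the start and each server receives one query.

## III. Main Results

All results hold for every $N\ge2$, every $1\le P\le K\le M$, every finite field, and all vectors $v_{K+1},\dots,v_M$, unless further restrictions are stated.

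**Theorem 1 (Online capacity).** *Let $\lambda=P/(P+N-1)$. The smallest achievable $d_P$ is $P+\lambda+\lambda^2+\dots+\lambda^{K-P}$. Equivalently,*
$$C_{\rm on}=\frac{1-1/N}{1-\lambda^{K-P}/N}.\tag{2}$$

For $P=1$ this is the PC capacity of [3]. Theorem 1 is the one-checkpoint case of the next result.

Fix *checkpoints* $0=p_0<p_1<\dots<p_J=P$. The phases $p_{i-1}+1,\dots,p_i$ form *epoch* $i$, of length $b_i=p_i-p_{i-1}$. Let $X_1,\dots,X_J$ be independent geometric random variables with
$$\Pr[X_i\ge j]=\lambda_i^j\quad(j=0,1,\dots),\qquad \lambda_i=\frac{b_i}{b_i+N-1},$$
and define
$$\Phi_i(j)=\mathbb E\min\{j,\,X_1+\dots+X_i\},\qquad \Delta_i=p_i+\Phi_i(K-p_i).\tag{3}$$

**Theorem 2 (Optimal downloads at checkpoints).**

*(a) There is a zero-error linear scheme with $D_{p_i}/L\le\Delta_i$ for all $i\in[J]$. Its queries do not depend on the answers.*

*(b) Let $i\in[J]$. If an achievable profile has $d_{p_h}\le\Delta_h$ for all $1\le h<i$, then $d_{p_i}\ge\Delta_i$.*

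The scheme is described in Section V and verified in Appendices A, B and D. Part (b) and the following two corollaries are proved in Appendix C.

**Corollary 1 (The best repetition strategy).** *Minimize $d_1$, then $d_2$ subject to that value, and so on. The resulting profile is*
$$d_p=p+\sum_{j=1}^{K-p}\Pr\big[\mathrm{Bin}(p+j-1,\,1/N)\ge j\big].\tag{4}$$
*If $2\le P<K$, no achievable profile attains both the smallest $d_1$ and the smallest $d_P$.*

Expression (4) does not involve $P$. A user who does not know how many requests it will make can run the scheme for $P=K$ and stop after any phase. The servers then learn only the number of requests.

For $P<K$, the rate of the joint scheme in [6, Theorem 3] is
$$R_2=\frac{P\sum_{i\ge1}\alpha_i\binom{M-P}{i-1}}{\sum_{i\ge1}\alpha_i\left(\binom{M-P}{i}-\binom{M-K}{i}+P\binom{M-P}{i-1}\right)}.\tag{5}$$
Here $\alpha_i=0$ for $i>M-P+1$, $\alpha_{M-P+1}=(N-1)^{M-P}$, and $(N-1)\alpha_i=\sum_{s=1}^P\binom Ps\alpha_{i+s}$ for $i\in[M-P]$. Since the files are among the messages, the MM-PIR converse of [5] gives
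$$R^\star\le R_u:=\frac{P}{\sum_{j=1}^K N^{-\lfloor (j-1)/P\rfloor}}.\tag{6}$$

**Corollary 2 (The offline problem).** *We have $\frac78R_u\le C_{\rm on}\le R^\star\le R_u$. If $P<K$, then $C_{\rm on}\ge R_2$, with strict inequality when $P\ge2$ and $M\ge P+2$.*

Table I compares these rates.

*Table I. Rates for $K=7$ and $N=2$.*

| $P$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Offline scheme of [6], $M=10$ | 0.502 | 0.564 | 0.651 | 0.754 | 0.871 |
| Best repetition (4), any $M$ | 0.518 | 0.555 | 0.624 | 0.729 | 0.859 |
| Online capacity (2), any $M$ | 0.535 | 0.594 | 0.672 | 0.766 | 0.875 |
| Offline upper bound (6) | 0.552 | 0.632 | 0.727 | 0.833 | 0.923 |

**Remark 1 (The value of knowing the demands).** By Corollary 2, advance knowledge of the demands raises the capacity by a factor of at most $8/7$. It can still change the overhead $d_P-P$ greatly. For $M=K$ and $P=K-1$, the optimal overhead is $1/N$ offline [5] and $(K-1)/(K+N-2)$ online.

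## IV. The Online Scheme Through an Example

Let $K=3$ and $P=N=2$, as in the example of [6]. Call the files $a,b,c$. Theorem 1 gives $d_2=8/3$, which is rate $3/4$.

**Independent messages.** Suppose first that $M=3$. Take $L=3$ and permute the symbols of each file secretly and independently. If the first demand is $a$ and the second turns out to be $b$, the user downloads the symbols in Table II.

*Table II. An online scheme for $M=K=3$.*

| Phase | Server 1 | Server 2 |
|---|---|---|
| 1 | $a_1,\ b_1,\ c_1,\ a_3+b_2+c_2$ | $a_2,\ b_2,\ c_2$ |
| 2 | | $a_1+b_3+c_1$ |

If the second demand is $c$, the last query is $a_1+b_1+c_3$. In every case, each server sees one symbol of each file and a sum of three further symbols, one from each file.

Phase 1 costs $7/3$, although $7/4$ would suffice for $a$ alone. The excess buys side information that Server 2 has not seen. By Corollary 1, a user who pays only $7/4$ in phase 1 must pay at least $11/4>8/3$ in total.

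**Arbitrary linear combinations.** Independent permutations are no longer suitable, because a message mixes equally indexed symbols of different files. We use the three kinds of stage in Table III, each stage on its own set of indices. A change of basis of the files preserves the span of each stage, up to a linear change of its indices.

*Table III. Stages and their multiplicities.*

| Stage | Queries | Indices | Number in the reserve | Number per server and phase |
|---|---|---|---|---|
| Round 1 | $a_1,\ b_1,\ c_1$ | 1 | 32 | 8 |
| Round 2 | $a_2-b_1,\ a_3-c_1,\ b_3-c_2$ | 3 | 16 | 4 |
| Round 3 | $a_{23}-b_{13}+c_{12}$ | 3 | 8 | 2 |
| Spare index | none | 1 | 4 | 1 |

The reserve occupies $108$ indices and contains $152$ queries. Each server supplies half of it and so sees $54$ indices. In each phase, each server receives a further block with $27$ indices and $38$ queries. These new indices are linear combinations of the $108$ original ones. They are chosen so that the new queries agree with combinations of reserve queries, up to demanded symbols. Since $54+27+27=108$, there is just enough room for all indices seen by one server to be linearly independent. This gives privacy.

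Phase 1 costs $152+2\cdot38=228$. Of the $76$ dimensions queried in phase 2, $16$ are single symbols of the first demand, which the user already knows. After they are coded away, the total is $288=\frac83\cdot108$. The rate is $3/4$ for every $M$, whereas (5) gives $17/23$ for $M=5$.

## V. The Online Scheme: The General Case

Let $V=\mathbb F_q^K$. Suppose that the symbols of a file are indexed by a basis of a vector space $S$. Then $v\otimes s\in V\otimes S$ represents the combination $s$ of the symbols of the message with coefficient vector $v$. We call elements of $V\otimes S$ *rows*. The user can evaluate every row in the span of the downloaded rows. It knows $W_m$ once this span contains $v_m\otimes S$.

Steps 1–3 concern one epoch of length $b$. Put $t=(N-1)/b$.

**Step 1: Stages and blocks.** Define $\partial:\Lambda^{i}V\to V\otimes\Lambda^{i-1}V$ by
$$\partial(w_1\wedge\dots\wedge w_i)=\sum_{s=1}^i(-1)^{s-1}\,w_s\otimes(w_1\wedge\dots\wedge\widehat{w_s}\wedge\dots\wedge w_i),\tag{7}$$
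where the hat marks an omitted factor, and let $\partial=0$ on $\Lambda^0V$. The image of $\Lambda^iV$ is a stage of round $i$. In the standard basis it has one signed sum for each set of $i$ files.

A *block of size $\sigma$* consists of spaces $\mathcal R_0,\dots,\mathcal R_K$ with $\dim\mathcal R_i=\sigma t^i$. Its index space and its row space are, respectively,
$$\bigoplus_{i=0}^K\Lambda^iV\otimes\mathcal R_i\qquad\text{and}\qquad\bigoplus_{i=0}^{K-1}\partial(\Lambda^{i+1}V)\otimes\mathcal R_i .$$
Let $\rho=Nb^{K+1}$, so that all dimensions below are integers. We use three blocks:

- the *reserve*, of size $\rho$, with index space $S$ and row space $B$;
- a *share*, of size $\rho/N$, with spaces $S^\circ$ and $B^\circ$;
- a *request block*, of size $\rho t/N$, with spaces $S'$ and $B'$.

A linear map $g$ from $S^\circ$ or $S'$ to $S$ is an *index assignment*. It specifies the rows $(\mathrm{id}_V\otimes g)B^\circ$ or $(\mathrm{id}_V\otimes g)B'$, which we abbreviate to $gB^\circ$ and $gB'$.

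**Step 2: Requesting the reserve.** The reserve is a direct sum of $N$ shares. Let $g_n^{(0)}:S^\circ\to S$ be the inclusion of the $n$th share. Server $n$ is assigned this map in the first phase of the epoch, so that $\sum_n g_n^{(0)}B^\circ=B$.

**Step 3: Online index assignment.** Any splitting $V=\bar V\oplus U$ gives, through $\omega\otimes\eta\mapsto\omega\wedge\eta$, a decomposition
$$S=\bigoplus_{j=0}^{\dim\bar V}\Lambda^j\bar V\otimes Y_j(U),\qquad Y_j(U)=\bigoplus_l\Lambda^lU\otimes\mathcal R_{j+l}.\tag{8}$$
For these $j$, we have $\dim Y_j(U)=\rho t^j(1+t)^{\dim U}$.

Start with $V_0=V$ and $U_0=0$. When the $r$th demand of the epoch arrives, write its coefficient vector according to $V=V_{r-1}\oplus U_{r-1}$, and let $u\neq0$ be the component in $V_{r-1}$. Put $U_r=U_{r-1}\oplus\langle u\rangle$ and choose $V_r$ with $V_{r-1}=V_r\oplus\langle u\rangle$. Thus $U_r$ is spanned by the first $r$ demands of the epoch.

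Apply (8) to $V=V_r\oplus U_r$ and write $Y_j=Y_j(U_r)$. Then
$$Y_j=Y_j^0\oplus Y_j^1,\qquad Y_j^0=Y_j(U_{r-1}),\qquad Y_j^1=u\wedge Y_{j+1}(U_{r-1}).\tag{9}$$
Primes denote the corresponding spaces for the request block. Server $n$ is assigned a map of the form
$$g_n^{(r)}=\bigoplus_{j=0}^{K-r}\mathrm{id}_{\Lambda^jV_r}\otimes g_{n,j}:S'\to S,\qquad g_{n,j}:Y_j'\to Y_j.\tag{10}$$

**Lemma 1 (Index assignment).** *For $r=1,\dots,b$ in turn, the maps (10) can be chosen from the first $r$ demands so that:*

*(i) for every $n$, the combined map $(g_n^{(0)},\dots,g_n^{(r)}):S^\circ\oplus(S')^{r}\to S$ is injective;*

*(ii) $Y_j^0+\sum_n g_{n,j}(Y_j'^{\,0})=Y_j$ for $0\le j\le K-r$.*

**Lemma 2 (Alignment).** *These maps satisfy*
$$B+U_{r-1}\otimes S+\sum_{n=1}^Ng_n^{(r)}B'=B+U_r\otimes S.$$

All choices in this step are made by a fixed deterministic rule.

**Step 4: Combining epochs.** Let $S_i$ be the index space of the reserve of epoch $i$. Index the file symbols by a basis of
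$$\mathbf S=S_1\otimes\dots\otimes S_J.$$
Epoch $i$ runs Steps 1–3 on the factor $S_i$, and each of its rows is tensored with every standard basis vector of the other factors. Let $\mathbf B_i\subseteq V\otimes\mathbf S$ be the resulting row space of its reserve.

Let $E_p$ be the span of all rows assigned in the first $p$ phases, with $E_0=0$. If phase $p$ lies in epoch $i$, then Lemma 2 and induction give
$$E_p=\mathbf B_1+\dots+\mathbf B_i+\langle v_{\theta_1},\dots,v_{\theta_p}\rangle\otimes\mathbf S.\tag{11}$$

**Lemma 3 (Redundancy).** *The dimension of $E_p$ does not depend on $\theta$. If phase $p$ lies in epoch $i$, then*
$$\dim E_p\le\big(p+\Phi_i(K-p)\big)\dim\mathbf S.$$

**Step 5: Symmetrization and randomization.** Run $N$ copies of the construction on disjoint parts of the files. In copy $c$, server $n$ plays the role of server $n+c$ modulo $N$. For each copy and each epoch $i$, the user draws an independent uniform $\Gamma_i\in\mathrm{GL}(S_i)$. In place of each index assignment $g$ of that copy and epoch, it sends the matrix of $\Gamma_i g$ in fixed public bases. These matrices are the entire query.

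**Step 6: Reducing the download.** Take $L=\kappa N\dim\mathbf S$ and regard each file as $N\dim\mathbf S$ symbols of $\mathbb F_{q^\kappa}$. This identification is $\mathbb F_q$-linear, so it respects the definition of the messages. Let $\ell_p=\dim E_p-\dim E_{p-1}$.

In phase $p$, server $n$ applies the received maps to fixed public bases of the row spaces, tensors as in Step 4, and evaluates the resulting rows in all $N$ copies. It multiplies this list of values by a public matrix $\mathbf G_{n,p}$ over $\mathbb F_{q^\kappa}$ with $\ell_p$ rows, and returns the product.

**Decodability and rate.** For large $\kappa$, one choice of the matrices $\mathbf G_{n,p}$ lets the user evaluate all assigned rows, whatever the demands. Decodability then follows from (11), and the download follows from Lemma 3. The details are in Appendix A.

**Privacy.** By Lemma 1(i), the indices shown to one server are linearly independent, so Step 5 makes them uniformly distributed. The details are in Appendix B.

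## VI. Conclusion

We determined the capacity of MM-PC when a known number of demands arrive one at a time. As in single-message PC, the dependent messages cost nothing. A user who minimizes the total download must pay more than necessary for the first request when $2\le P<K$, and Corollary 1 gives the exact cost of minimizing each request in turn instead.

We have not determined the offline capacity, which Corollary 2 locates within a factor of $8/7$. Theorem 2 gives the lexicographically optimal downloads for every set of checkpoints, but not the entire region of profiles. The file length and the upload of our scheme are large, and we have not tried to reduce them.

## Appendix A: Proof of Decodability and Rate Calculation

**Proof of Lemma 1.** We maintain the following invariant. After $r$ demands, the sum of the images of $g_n^{(0)},\dots,g_n^{(r)}$ has the form
$$\bigoplus_j\Lambda^jV_r\otimes\Pi_{n,j},\qquad \Pi_{n,j}\subseteq Y_j(U_r),\qquad \dim\Pi_{n,j}=\frac{1+rt}{N}\dim Y_j(U_r).$$
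Step 2 gives this for $r=0$.

Assume it for $r-1$. We have $\Lambda^jV_{r-1}=\Lambda^jV_r\oplus(\Lambda^{j-1}V_r\wedge u)$. Hence the same subspace equals $\bigoplus_j\Lambda^jV_r\otimes\widetilde\Pi_{n,j}$, where
$$\widetilde\Pi_{n,j}=\Pi_{n,j}\oplus(u\wedge\Pi_{n,j+1})\subseteq Y_j.$$
By (9), $\widetilde\Pi_{n,j}$ occupies a fraction $(1+(r-1)t)/N$ of the dimension of $Y_j$. Since $\dim Y_j'=(t/N)\dim Y_j$ and $rt\le N-1$,
$$\dim\widetilde\Pi_{n,j}+\dim Y_j'=\frac{1+rt}{N}\dim Y_j\le\dim Y_j.\tag{12}$$
Also,
$$N\dim Y_j'^{\,0}=\rho t^{j+1}(1+t)^{r-1}=\dim Y_j^1.\tag{13}$$

Fix $j$ and a basis of $Y_j'$ that extends a basis of $Y_j'^{\,0}$. For $n=1,\dots,N$, choose the images of the basis vectors under $g_{n,j}$ one at a time, subject to two rules.

1. Each image lies outside the span of $\widetilde\Pi_{n,j}$ and the images already chosen for server $n$.
2. The image of a basis vector of $Y_j'^{\,0}$ also lies outside the span of $Y_j^0$ and all images of basis vectors of $Y_j'^{\,0}$ chosen so far, for any server.

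The first span is a proper subspace of $Y_j$ by (12), and the second by (13). A vector space is never the union of two proper subspaces, so a choice exists. Rule 1 gives (i) and the invariant. Rule 2 and (13) give (ii). ∎

**Proof of Lemma 2.** Extend the definitions of $Y_j$, $Y_j^0$ and $Y_j^1$ to $j=-1$ by setting $\mathcal R_{-1}=0$, and put $g_{n,-1}=0$. For $-1\le j<K-r$, define $\iota:Y_j\to Y_{j+1}$ to be zero on $Y_j^0$ and to delete the leading factor $u$ on $Y_j^1$. It maps $Y_j^1$ bijectively onto $Y_{j+1}^0$. Use the same notation for the request block.

For $\omega\in\Lambda^{j+1}V_r$ and $y=\eta\otimes x\in Y_j$, put $[\omega,y]=\partial(\omega\wedge\eta)\otimes x$, and extend linearly in $y$. These rows, for $-1\le j<K-r$, span $B$. By (7),
$$[\omega,y]\equiv\partial\omega\otimes y+(-1)^{j+1}\,u\otimes\omega\otimes\iota y\pmod{U_{r-1}\otimes S}.\tag{14}$$
The same holds for $B'$. For $y'\in Y_j'$, equations (10) and (14) give
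$$g_n^{(r)}[\omega,y']-[\omega,g_{n,j}y']\equiv(-1)^{j+1}\,u\otimes\omega\otimes\big(g_{n,j+1}\iota y'-\iota g_{n,j}y'\big)\tag{15}$$
modulo $U_{r-1}\otimes S$. In particular, $g_n^{(r)}B'\subseteq B+U_r\otimes S$.

Let $E$ be the left side of the identity in the lemma. It contains the right sides of (14) and (15). It remains to show that $u\otimes\Lambda^jV_r\otimes Y_j\subseteq E$ for $0\le j\le K-r$.

We first show that $u\otimes\Lambda^jV_r\otimes Y_j^0\subseteq E$. For $j=0$, use (14) with $\omega=1$ and $y\in Y_{-1}^1$. For $j\ge1$, use (15) with $y'\in Y_{j-1}'^{\,0}$. Then $\iota y'=0$, so $u\otimes\omega\otimes\iota g_{n,j-1}y'\in E$ for all $\omega\in\Lambda^jV_r$. By Lemma 1(ii), the vectors $\iota g_{n,j-1}y'$ span $\iota Y_{j-1}=Y_j^0$.

Now use (15) with $y'\in Y_{j-1}'^{\,1}$. The vector $\iota g_{n,j-1}y'$ lies in $Y_j^0$, so its term can be removed. The vector $\iota y'$ ranges over $Y_j'^{\,0}$. Thus $u\otimes\Lambda^jV_r\otimes g_{n,j}(Y_j'^{\,0})\subseteq E$ for all $n$, and Lemma 1(ii) finishes the proof. ∎

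**Choice of the matrices in Step 6.** Fix $\theta$, a phase $p$, and a realization of all the random matrices. In a given copy, let $\Gamma=\mathrm{id}_V\otimes\Gamma_1\otimes\dots\otimes\Gamma_J$. Step 5 replaces the span of the rows of each role by its image under $\Gamma$, because that span contains the other tensor factors in full. Hence it replaces $E_p$ by $\Gamma E_p$, which still contains $v_{\theta_p}\otimes\mathbf S$.

In each copy, scan the rows of phase $p$ in the order of the roles. Keep a row if it is independent of $\Gamma E_{p-1}$ and the rows already kept. This keeps $\ell_p$ rows. The number kept from a given role is a difference of dimensions of spans, so it does not depend on $\Gamma$ and is the same in all copies. Each server plays each role once, and therefore holds exactly $\ell_p$ kept rows.

Now treat the entries of $\mathbf G_{1,p},\dots,\mathbf G_{N,p}$ as indeterminates. The $N\ell_p$ returned rows have images in the direct sum, over the copies, of the spaces $\Gamma E_p/\Gamma E_{p-1}$. This sum has dimension $N\ell_p$. The determinant of these images is a polynomial over $\mathbb F_q$. It is nonzero, since it does not vanish at the matrices that select the kept rows.

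There are finitely many choices of $\theta$, $p$ and the random matrices, and none involves $\kappa$. For large $\kappa$, the product of all these polynomials is therefore nonzero at some point over $\mathbb F_{q^\kappa}$. Fix such a point as the public matrices.

By induction on $p$, the user can evaluate $\Gamma E_p$ in every copy after phase $p$. It thus decodes $W_{\theta_p}$ without error. The download is $D_p=\kappa N\dim E_p$, so Lemma 3 gives
$$\frac{D_{p_i}}L=\frac{\dim E_{p_i}}{\dim\mathbf S}\le\Delta_i.$$
Since $\kappa$ can be arbitrarily large, so can $L$.

## Appendix B: Proof of Privacy

Fix $\theta$, a server, a copy and an epoch $i$. By Lemma 1(i), the index assignments of that server combine into an injective map
$$g:S^\circ\oplus(S')^{b_i}\to S_i.$$
The two spaces have equal dimension because $1+b_it=N$, so $g$ is a bijection. It depends on $\theta$ but not on $\Gamma_i$. Hence $\Gamma_ig$ is uniform over all linear bijections between these two fixed spaces.

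The matrices $\Gamma_i$ are independent across copies and epochs, and independent of the files. The server's whole sequence of queries is therefore independent of the files and has the same distribution for every $\theta$. Its answers are fixed functions of its queries and the files. This proves privacy and completes the proof of Theorem 2(a). ∎

**Remark 2 (Adaptive demands).** Suppose that each demand is chosen as a function of the messages decoded so far. Decoding is error-free, so for fixed files the sequence $\theta$ does not depend on the matrices $\Gamma_i$. The same argument shows that each server's queries are independent of the files and the demands jointly.

## Appendix C: Proofs of the Converse and the Corollaries

### 1. An inequality for all online schemes

We use only demand sequences that consist of distinct files. For $Z\subseteq[K]$, let $W_Z$ and $W_{\bar Z}$ be the files inside and outside $Z$. Define
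$$h_p(\theta,Z)=H(A_{\le p}\mid W_{\bar Z},\Omega),\qquad \delta_{n,p}(Z)=H(A_{n,p}\mid Q_{n,\le p},A_{n,\le p-1},W_{\bar Z}).$$
The first quantity depends on $\theta$ only through $\theta_1,\dots,\theta_p$, because the scheme is online. The second does not depend on $\theta$, by privacy.

The queries $Q_{n,\le p}$ are functions of $(A_{\le p-1},\Omega)$. Subadditivity and removal of conditioning give
$$h_p(\theta,Z)-h_{p-1}(\theta,Z)\le\sum_{n=1}^N\delta_{n,p}(Z).\tag{16}$$
Answers are determined by the queries and the files. For each $n$, the chain rule and data processing therefore give
$$\begin{aligned}\sum_{r=1}^p\delta_{n,r}(Z)&=\sum_{r=1}^pI(W_Z;A_{n,r}\mid Q_{n,\le r},A_{n,\le r-1},W_{\bar Z})\\&\le I(W_Z;Q_{n,\le p},A_{n,\le p}\mid W_{\bar Z})\\&\le I(W_Z;\Omega,A_{\le p}\mid W_{\bar Z})=h_p(\theta,Z).\end{aligned}\tag{17}$$
Finally, for $c\in Z$,
$$h_p(\theta,Z)-h_p(\theta,Z\setminus\{c\})=I(W_c;A_{\le p}\mid W_{\bar Z},\Omega).\tag{18}$$
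The right side of (18) is nondecreasing in $p$. By (1), it equals $L-o(L)$ if $c\in\{\theta_1,\dots,\theta_p\}$.

For $0\le j\le K-p$, let $F_p(j)$ be the average of $h_p(\theta,Z)/L$ over all distinct $\theta_1,\dots,\theta_p\in[K]$ and all $j$-sets $Z$ that avoid them. Let $\bar\delta_{n,p}(j)$ be the average of $\delta_{n,p}(Z)/L$ over all $j$-sets. These numbers lie in $[0,K]$. Given a sequence of schemes achieving a profile, pass to a subsequence along which they all converge, and use the same symbols for the limits.

We have $F_0(j)=F_p(0)=0$. Put $x_p(j)=F_p(j)-F_p(j-1)$. Averaging (18) with $Z$ disjoint from $\theta_1,\dots,\theta_p$ shows that
$$x_r(j)\le x_p(j)\qquad(r\le p,\ 1\le j\le K-p).\tag{19}$$
Also $D_p\ge h_p(\theta,[K])$. Removing the $p$ demanded files from $[K]$ by (18) gives
$$d_p\ge p+F_p(K-p).\tag{20}$$

**Lemma 4.** *For $p\in[P]$ and $1\le j\le K-p$,*
$$(N-1)F_p(j)+\sum_{r=1}^px_r(j)\ge p.\tag{21}$$

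*Proof.* The idea is that in each phase the servers must reveal enough about $W_Z$ to serve a demand in $Z$, whether or not such a demand occurs.

Fix $r\in[p]$. Choose a uniform $j$-set $Z$, uniform distinct $\theta_1,\dots,\theta_{r-1}$ outside $Z$, and a uniform $\theta_r\in Z$. In the limit, the average of $h_{r-1}(\theta,Z)/L$ is $F_{r-1}(j)$. By (18), the average of $h_r(\theta,Z)/L$ is $1+F_r(j-1)$. Hence (16) gives
$$1+F_r(j-1)-F_{r-1}(j)\le\sum_n\bar\delta_{n,r}(j).$$
Sum over $r\in[p]$. The left side becomes $p-\sum_rx_r(j)+F_p(j)$.

Now average (17) over $j$-sets $Z$ and sequences whose first $p$ demands all avoid $Z$. This gives $\sum_r\bar\delta_{n,r}(j)\le F_p(j)$ for each $n$. So the summed right side is at most $NF_p(j)$, which proves (21). ∎

### 2. Proof of Theorem 2(b) and Theorem 1

Put $\Phi_0=0$. Conditioning on whether $X_i\ge1$ and using memorylessness gives
$$\Phi_i(j)=\lambda_i\big(1+\Phi_i(j-1)\big)+(1-\lambda_i)\Phi_{i-1}(j)\qquad(j\ge1).\tag{22}$$
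Call checkpoint $i$ *tight* if, for $p=p_i$ and all $1\le j\le K-p$, we have $F_p(j)=\Phi_i(j)$ and equality in (21). Checkpoint $0$ is tight.

Suppose that checkpoint $i-1$ is tight, and let $p=p_i$ and $1\le j\le K-p$. Subtract the equality (21) at $p_{i-1}$ from the inequality (21) at $p$, and use (19). This gives
$$(N-1)F_p(j)+b_ix_p(j)\ \ge\ (N-1)F_p(j)+\sum_{r=p_{i-1}+1}^{p}x_r(j)\ \ge\ b_i+(N-1)\Phi_{i-1}(j).\tag{23}$$
The inequality between the two ends rearranges to
$$F_p(j)\ge\lambda_i\big(1+F_p(j-1)\big)+(1-\lambda_i)\Phi_{i-1}(j).$$
By (22), the difference $\varepsilon(j)=F_p(j)-\Phi_i(j)$ satisfies $\varepsilon(j)\ge\lambda_i\varepsilon(j-1)$, with $\varepsilon(0)=0$. Hence $\varepsilon\ge0$, and (20) gives
$$d_p\ge\Delta_i+\varepsilon(K-p)\ge\Delta_i.$$

If in addition $d_p\le\Delta_i$, then $\varepsilon(K-p)=0$, and so $\varepsilon(j)=0$ for all $j\le K-p$. Both inequalities in (23) are then equalities, and checkpoint $i$ is tight. Induction on $i$ proves Theorem 2(b).

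For $J=1$ we have $\Phi_1(K-P)=\sum_{j=1}^{K-P}\lambda^j$, which gives Theorem 1. ∎

### 3. Proof of Corollary 1

Take $p_i=i$, so that $\lambda_i=1/N$. In independent trials with success probability $1/N$, the number of successes before the $p$th failure is distributed as $X_1+\dots+X_p$. It is at least $j$ exactly when the first $p+j-1$ trials contain at least $j$ successes. Theorem 2 now gives (4).

Let $2\le P<K$. If $d_P$ is smallest possible, then equality in (23) for a single epoch gives $x_1(1)=x_P(1)=P/(P+N-1)$. If $d_1$ is smallest possible, then tightness of the checkpoint $p_1=1$ gives $x_1(1)=1/N$. These two values differ. ∎

### 4. Proof of Corollary 2

The queries of our scheme do not depend on the answers, so an offline user can send them all at once. Hence $C_{\rm on}\le R^\star$.

*Comparison with $R_2$.* Let $t=(N-1)/P$ and $\psi(s)=\sum_{i\ge1}\alpha_i\binom s{i-1}$. Pascal's rule turns (5) into
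$$\frac P{R_2}=P+\sum_{j=1}^{K-P}\frac{\psi(M-P-j)}{\psi(M-P)}.$$
The recursion for $\alpha_i$ gives $\alpha_{i+1}\le t\alpha_i$ for all $i\ge1$. Therefore
$$\psi(s+1)=\psi(s)+\sum_{i\ge1}\alpha_{i+1}\binom s{i-1}\le(1+t)\psi(s).$$
Since $\lambda=1/(1+t)$, the $j$th ratio above is at least $\lambda^j$, and so $R_2\le C_{\rm on}$. If $P\ge2$ and $M\ge P+2$, then $\alpha_3>0$ and $\alpha_2<t\alpha_1$. The bound on $\psi(s+1)$ is then strict for all $s\ge0$.

*The factor $8/7$.* Put $\mu=(K-P)/P$ and $y=(N-1)\mu$. Then $\lambda^{K-P}\ge\exp(-y)$, so
$$\frac1{C_{\rm on}}\le\frac{N-\exp(-y)}{N-1}.$$
We show that the right side is at most $8/(7R_u)$. We use the inequality $\exp(-y)+ay\ge a(1-\ln a)$, valid for $a>0$.

- If $\mu\le1$, then $1/R_u=1+\mu/N$. The claim is $\exp(-y)+8y/(7N)\ge(8-N)/7$, which follows from $8(1+\ln(7N/8))\ge N(8-N)$. The left side of the latter exceeds $12$ for $N=2$, $15$ for $N=3$, and $16$ for $N\ge4$, as required.
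- If $\mu\ge1$ and $N\ge3$, then $1/R_u\ge1+1/N$. Thus $R_u/C_{\rm on}\le N^2/(N^2-1)\le9/8$.
- If $N=2$ and $1\le\mu\le2$, then $1/R_u=(5+\mu)/4$. The claim is $\exp(-\mu)+2\mu/7\ge4/7$, which holds because $\ln(7/2)>1$.
- If $N=2$ and $\mu\ge2$, then $1/R_u\ge7/4$ and $1/C_{\rm on}\le2$. ∎

## Appendix D: Proof of Lemma 3

The group $\mathrm{GL}(V)$ acts on $V\otimes\mathbf S$ through $V$ and its exterior powers. By (7), it preserves each $\mathbf B_h$. An element $\gamma$ maps $U\otimes\mathbf S$ onto $\gamma U\otimes\mathbf S$, and the group is transitive on $p$-dimensional subspaces $U$. By (11), $\dim E_p$ does not depend on $\theta$.

**Reduction to a count.** Let $U=\langle v_{\theta_1},\dots,v_{\theta_p}\rangle$ and $k=K-p$. Choose a complement $\bar V$ of $U$, with basis $e_1,\dots,e_k$. We must show that the image of $\mathbf B_1+\dots+\mathbf B_i$ in $\bar V\otimes\mathbf S$ has dimension at most $\Phi_i(k)\dim\mathbf S$.

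Apply (8) to each $S_h$, with $t_h=(N-1)/b_h$. The multiplicity space $Y_j(U)$ has dimension $t_h^j(1+t_h)^{-k}\dim S_h$. By (7), the reserve of epoch $h$ reduces modulo $U$ to $\bigoplus_j\partial(\Lambda^{j+1}\bar V)\otimes Y_j(U)$. Consequently $\bar V\otimes\mathbf S$ is a direct sum of copies of the spaces
$$\bar V\otimes\Lambda^{j_1}\bar V\otimes\dots\otimes\Lambda^{j_i}\bar V,\quad\text{with multiplicity}\quad\dim\mathbf S\,\prod_{h=1}^i\frac{t_h^{j_h}}{(1+t_h)^k}.\tag{24}$$
The image respects this decomposition. In each copy, the rows of epoch $h$ are spanned by tensors that have some $\partial\omega$ in the factors $\bar V\otimes\Lambda^{j_h}\bar V$ and arbitrary vectors in the other factors.

The standard basis of (24) is labeled by tuples $(a;T_1,\dots,T_i)$ with $a\in[k]$, $T_h\subseteq[k]$ and $|T_h|=j_h$. Call a tuple *good* if there are $c_h\in T_h$ with
$$a\le c_1\le c_2\le\dots\le c_i.$$
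We show that the codimension of the rows in (24) is at least the number of good tuples.

**Functionals that vanish on the rows.** Let $e_1^*,\dots,e_k^*$ be the dual basis, and let $e_T^*$ be the exterior product of the $e_c^*$, $c\in T$, in increasing order. For each good tuple, fix a chain $c_1,\dots,c_i$ as above and define
$$\varphi=\sum_{(z_0,\dots,z_i)}e_{z_0}^*\otimes\big(e_{z_1}^*\wedge e_{T_1\setminus\{c_1\}}^*\big)\otimes\dots\otimes\big(e_{z_i}^*\wedge e_{T_i\setminus\{c_i\}}^*\big).$$
The sum is over the distinct rearrangements of $(a,c_1,\dots,c_i)$.

By (7), $\langle e_z^*\otimes\beta,\partial\omega\rangle=\langle e_z^*\wedge\beta,\omega\rangle$. When $\varphi$ is evaluated on a row of epoch $h$, each term therefore involves $e_{z_0}^*\wedge e_{z_h}^*$. Terms with $z_0=z_h$ vanish. The others cancel in pairs under the exchange of $z_0$ and $z_h$. Thus $\varphi$ vanishes on all the rows, in every characteristic.

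To see that these functionals are independent, give each tuple the key $(a,\sum T_1,\dots,\sum T_i)$, where $\sum T$ is the sum of the elements of $T$. Order the keys lexicographically. The sorted arrangement contributes to $\varphi$ the coordinate functional of its own tuple, with coefficient $\pm1$. Every other arrangement is lexicographically larger, so it contributes either zero or a coordinate with a strictly larger key. In a nontrivial linear combination of the functionals, take a participating good tuple with smallest key. Its coordinate occurs in no other participating functional, so the combination is nonzero. This proves the bound on the codimension.

**Counting good tuples.** Let $T_1,\dots,T_i$ be independent random subsets of $[k]$, where $T_h$ contains each element independently with probability $t_h/(1+t_h)=1-\lambda_h$. By the multiplicities in (24), the total codimension is at least
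$$\dim\mathbf S\,\sum_{a=1}^k\Pr\big[(a;T_1,\dots,T_i)\text{ is good}\big].$$

Extend each $T_h$ to a random subset of all positive integers with the same inclusion probability. Put $c_0=a$ and $c_h=\min\{c\in T_h:c\ge c_{h-1}\}$. The tuple is good exactly when $c_i\le k$. The increments $c_h-c_{h-1}$ are independent, and $\Pr[c_h-c_{h-1}\ge j]=\lambda_h^j$. The sum above therefore equals
$$\sum_{a=1}^k\Pr[X_1+\dots+X_i\le k-a]=k-\Phi_i(k).$$
Since $\dim(\bar V\otimes\mathbf S)=k\dim\mathbf S$, the image has dimension at most $\Phi_i(k)\dim\mathbf S$. ∎
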